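\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\I}{\mathrm{i}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\mean}[1]{\langle #1\rangle}

\title[Universal vertices and global synchronization]{Just beyond threshold graphs: universal vertices can destroy global synchronization in any finite pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
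A graph is \emph{globally synchronizing} if the homogeneous Kuramoto model on it synchronizes from almost every initial state. Wu and Brandes proved that connected threshold graphs have this property, and they expected it to be preserved, for all graphs, by the addition of a universal vertex. We show that it is not, and we determine exactly what can happen. For every finite set $S$ of nonnegative integers, there is a connected split graph of Dilworth number at most two such that adding $k$ universal vertices gives a globally synchronizing graph if and only if $k\notin S$. No graph fails for infinitely many $k$. Threshold graphs are the graphs of Dilworth number one, so the theorem of Wu and Brandes is optimal in this parameter. The general construction produces very large graphs. We also give an explicit globally synchronizing graph on $96$ vertices that loses the property when one universal vertex is added.
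\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Identical oscillators that attract one another need not end up in phase. Whether they do depends on the network that couples them. The standard setting for this question is the homogeneous Kuramoto model \cite{Kur} on a graph $G=(V,E)$,
\begin{equation}\label{kuramoto}
\frac{d\theta_x}{dt}=\sum_{y\in N(x)}\sin(\theta_y-\theta_x),\qquad x\in V.
\end{equation}
It is the gradient flow, on the torus of \emph{states} $\bt\in(\mathbb R/2\pi\mathbb Z)^V$, of the energy
\[
E_G(\bt)=\sum_{xy\in E}\bigl(1-\cos(\theta_x-\theta_y)\bigr).
\]
A state is \emph{synchronized} if all its phases agree. A local minimum of $E_G$ that is not synchronized is \emph{spurious}. We use the terminology of Wu and Brandes \cite{WB1}.

\begin{definition}
A graph is \emph{globally synchronizing} if, for almost every initial state, all phase differences in \eqref{kuramoto} tend to $0$ modulo $2\pi$.
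\end{definition}

\begin{definition}
A \emph{second-order stationary point} (SOSP) is a state with $\nabla E_G=0$ and $\nabla^2E_G\succeq0$. A graph is \emph{second-order globally synchronizing} if all its SOSPs are synchronized.
\end{definition}

The second property implies the first. Indeed, every trajectory of an analytic gradient flow on a torus converges, and the initial states whose limit has a negative Hessian eigenvalue form a null set; see \cite[Lemma A.1]{GLPR}.

Let $G\vee K_k$ be the result of adding $k$ universal vertices to $G$, one after another, with $G\vee K_0=G$. A universal vertex pulls every oscillator towards the same phase, so one expects it to help synchronization. To record when it does not, put
\[
\Bad(G):=\{k\ge0:\ G\vee K_k\text{ is not globally synchronizing}\}.
\]
\begin{center}
\textbf{Key question.} \emph{Which sets occur as $\Bad(G)$, and how simple can $G$ be?}
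\end{center}

\subsection{Prior Work and Our Contributions}
Most guarantees of global synchronization assume expansion \cite{ABK} or a large minimum degree. The critical ratio of minimum degree to order is at most $3/4$ \cite{KST}. For the absence of spurious local minima it is strictly smaller \cite{LZ} and at least $0.6929\ldots$ \cite{OK}, a value that the preprint \cite{Crit} reports to be exact.

Wu and Brandes \cite{WB1} took a structural route. They proved that connected threshold graphs, which are built by adding isolated and universal vertices, are second-order globally synchronizing. They then extended this to connected quasi-threshold graphs \cite{WB2}. More recently, Wu \cite{Wu} excluded spurious local minima on all connected distance-hereditary graphs. The paper \cite{WB1} ends with the following question, to which its authors expect a positive answer.

\begin{problem}[{\cite[Section 7]{WB1}}]\label{prob}
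If $G$ is globally synchronizing, must $G\vee K_1$ be globally synchronizing?
\end{problem}

The known examples support this expectation. Quasi-threshold graphs are closed under the operation. It also turns long cycles, which have spurious local minima \cite{WSG}, into wheels, which are globally synchronizing \cite{CMR}. A positive answer would make $\Bad(G)$ an initial segment of the nonnegative integers for every $G$.

We show that finiteness is the only restriction on $\Bad(G)$. This remains true for graphs very close to threshold graphs. The \emph{Dilworth number} of a graph is the least number of chains of nested neighborhoods that cover its vertices, and it equals one exactly for threshold graphs.

\begin{theorem}\label{main}
Let $S$ be a finite set of nonnegative integers. There is a connected split graph $G$ of Dilworth number at most two such that, for every $k\ge0$:
\begin{enumerate}
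\item[(a)] if $k\notin S$, then $G\vee K_k$ is second-order globally synchronizing;
\item[(b)] if $k\in S$, then $G\vee K_k$ has a spurious local minimum, and a nonempty open set of initial states does not synchronize.
\end{enumerate}
In particular, $\Bad(G)=S$. Conversely, $\Bad(G)$ is finite for every graph $G$.
\end{theorem}

\begin{corollary}\label{sharp}
There is a connected graph of Dilworth number two that is not globally synchronizing. It is both a split graph and an interval graph. Deleting one set of vertices with identical open neighborhoods turns it into a connected threshold graph.
\end{corollary}

We comment on three aspects of these results.

\medskip\noindent
(1) The case $S=\{1\}$ answers Problem~\ref{prob} negatively, for both notions of global synchronization. The theorem also rules out weaker forms of monotonicity. A graph can remain globally synchronizing through a million additions, fail at the next one, and never fail again. The graphs in Theorem~\ref{main} are very large, and we do not estimate their order. For Problem~\ref{prob} alone, Proposition~\ref{small} gives an explicit distance-hereditary counterexample on $96$ vertices. Hence the theorem of \cite{Wu} does not survive the addition of a universal vertex either.

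\medskip\noindent
(2) The proof in \cite{WB1} rests on one chain of nested neighborhoods. By Corollary~\ref{sharp}, it cannot be extended to two. Earlier constructions of spurious local minima start from long cycles or cyclically arranged clusters \cite{WSG,SE,TSS}, or use edge weights \cite[Example 4.2]{Wu}. The closest in method is that of Canale \cite{Can}, who simulates edge weights by replacing vertices with cliques. We also simulate weights, but only through the sizes of twin classes with nested neighborhoods. Our graphs have no induced cycle of length four or more. We know of no earlier connected unweighted split graph with a spurious local minimum.

\medskip\noindent
(3) The proof is built on a \emph{block} that tests the size of a synchronized set. A threshold graph with geometrically growing class sizes behaves like a weighted path, and one more class closes this path into a ring. We tune the ring close to the degenerate square state of $C_4$, which is familiar from the minimum-degree problem \cite{TSS,KST,LZ}. The ring then supports a twisted state for exactly one size of the synchronized set. For every other size, the block joins that set. Blocks can therefore be nested, and synchronization passes through them in the manner of the induction in \cite{WB1}.

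\subsection{Structure of the paper}
Section~\ref{sec:graphs} recalls the graph classes involved, and Section~\ref{sec:geo} collects the geometric tools. Section~\ref{sec:prim} constructs and analyzes the block. Section~\ref{sec:main} presents the $96$-vertex example and proves Theorem~\ref{main}. Section~\ref{sec:open} lists open problems.

\subsection{Notation}
Graphs are finite, simple and unweighted. The open and closed neighborhoods of $x$ are $N(x)$ and $N[x]$, and $\Delta(G)$ is the maximum degree. The \emph{phasor} of $x$ is the complex number $v_x=e^{\I\theta_x}$. For a vertex set $A$ we write $\sigma(A)=\sum_{x\in A}v_x$ and, if $A\neq\emptyset$, $\mean{A}=\sigma(A)/|A|$. For a complex number $\zeta$, the statement $\zeta\ge0$ means that $\zeta$ is \emph{real and nonnegative}.

\section{Preliminaries on Threshold Graphs and Dilworth Number}\label{sec:graphs}

\begin{definition}
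Write $x\preceq y$ if $N(x)\subseteq N[y]$. A \emph{chain} is a set of vertices any two of which are comparable under $\preceq$. The \emph{Dilworth number} of a graph is the least number of chains that cover its vertex set.
\end{definition}

A graph is a threshold graph if and only if its Dilworth number is one \cite{MP}. A graph is \emph{split} if its vertex set is the disjoint union of a clique $C$ and an independent set $J$. In that case
\begin{equation}\label{split}
x\preceq y\qquad\text{for all }x\in J,\ y\in C,
\end{equation}
because $N(x)\subseteq C\subseteq N[y]$. A split graph is a threshold graph if and only if the neighborhoods of the vertices of $J$ are nested \cite{MP}. Split graphs of Dilworth number two were studied by F\"oldes and Hammer \cite{FH}.

\section{Vector Geometry of Equilibria}\label{sec:geo}

\subsection{Cuts and Twins}
For $X\subseteq V$ define
\[
\cut(X):=\sum_{x\in X}\ \sum_{y\in N(x)\setminus X}\bar v_x v_y .
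\]
The following facts are standard. Part (a) appears in \cite[Lemmas 2.6 and 2.8]{Wu}, and parts (b) and (d) appear in \cite{WB1}.

\begin{lemma}\label{basic}
At an SOSP the following hold.
\begin{enumerate}
\item[(a)] $\cut(X)\ge0$ for every $X\subseteq V$.
\item[(b)] For every vertex $x$, we have $\sigma(N(x))=\mu_xv_x$ with $\mu_x\ge0$.
\item[(c)] If $\sigma(N(x))=0$, then $\re(\bar v_xv_y)=0$ for all $y\in N(x)$.
\item[(d)] If $N[x]=N[y]$, then $v_x=v_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The imaginary part of $\cut(X)$ is $-\mathbf 1_X^\top\nabla E_G$, and its real part is $\mathbf 1_X^\top(\nabla^2E_G)\mathbf 1_X$. This gives (a), and (b) is the case $X=\{x\}$. In (c), the diagonal Hessian entry at $x$ is zero. By positive semidefiniteness the whole row is zero, and its entry at $y$ is $-\re(\bar v_xv_y)$. In (d), part (b) gives $(\mu_x+1)v_x=\sigma(N[x])=(\mu_y+1)v_y$.
\end{proof}

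\subsection{Half-Planes}
We need a version of the usual half-circle argument that allows a set $P$ of vertices with arbitrary phases.

\begin{lemma}\label{half}
Let $H\ne\emptyset$, $X$ and $P$ be disjoint vertex sets, and let $H\subseteq C\subseteq H\cup X$. Suppose that
\[
H\subseteq N(x)\subseteq H\cup X\cup P\quad(x\in X),\qquad N(x)\setminus P=C\quad(x\in P).
\]
If an SOSP has $v_x=1$ on $H$ and $\re v_x>0$ on $X$, then $v_x=1$ on $X$.
\end{lemma}

\begin{proof}
We have $\re\sigma(C)>0$ and $\cut(P)=\overline{\sigma(P)}\sigma(C)\ge0$. Hence $\sigma(P)=\mu\,\sigma(C)$ for some $\mu\ge0$. Represent the phases on $H\cup X$ in $(-\pi/2,\pi/2)$. Suppose that the largest of them is positive, say $\theta_x>0$ with $x\in X$, and consider the equation
\[
\sum_{y\in N(x)}\sin(\theta_y-\theta_x)=0 .
\]
The terms from $H$ are negative and those from $X$ are nonpositive. The terms from $P$ are absent if $x\notin C$, and otherwise they sum to $\mu\sum_{y\in C}\sin(\theta_y-\theta_x)\le0$. This is a contradiction. By symmetry, no phase on $X$ is negative.
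\end{proof}

\begin{corollary}\label{finite}
If $k>\Delta(G)$, then $G\vee K_k$ is second-order globally synchronizing.
\end{corollary}

\begin{proof}
At an SOSP, the set $H$ of added vertices has a common phasor by Lemma~\ref{basic}(d). Rotate it to $1$. Every $x\in V(G)$ then has $\re\sigma(N(x))\ge k-\Delta(G)>0$, so $\re v_x>0$ by Lemma~\ref{basic}(b). Apply Lemma~\ref{half} with $X=V(G)$, $P=\emptyset$ and $C=H$.
\end{proof}

\subsection{Traps}
Call a nonempty closed set $D$ of states a \emph{trap} if it contains no synchronized state and no minimizer of $E_G|_D$ lies on $\partial D$.

\begin{lemma}\label{trap}
If $G$ has a trap, then $E_G$ has a spurious local minimum, and a nonempty open set of initial states does not synchronize.
\end{lemma}

\begin{proof}
A minimizer of $E_G|_D$ is an interior point of $D$, and so it is a spurious local minimum. By compactness, the open set $\{\bt\in\operatorname{int}D: E_G(\bt)<\min_{\partial D}E_G\}$ is nonempty. Energy does not increase along trajectories, so those starting in this set stay in $D$. Finally, $D$ has positive distance from the synchronized states.
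\end{proof}

\section{Local Primitives: Rings and Blocks}\label{sec:prim}

Throughout this section, $g$ is a fixed positive integer. Implied constants depend only on $g$.

\subsection{Two Facts about Weighted Rings}
The hypothesis of the first lemma is the cut condition for the arcs of a weighted ring. Its proof uses the well-known description of ring equilibria by a single circulating flow; see for instance \cite{DCJ}.

\begin{lemma}\label{ring}
Let $n\ge2$ and $\omega_1,\dots,\omega_n>0$. Let $y_0,\dots,y_n$ be unit complex numbers with $y_n=y_0$ and
\begin{equation}\label{arcs}
\omega_{i+1}\bar y_{i+1}y_i+\omega_{l+1}\bar y_ly_{l+1}\ge0\qquad(0\le i<l\le n-1).
\end{equation}
Then $y_0=\dots=y_n$ in each of the following cases:
\begin{enumerate}
\item[(a)] $n\le3$;
\item[(b)] $n=5$ and $\omega=(t,1,g+1,1,t)$, where $t=h/g$ for a positive integer $h\neq g$.
\end{enumerate}
\end{lemma}

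\begin{proof}
Write $\bar y_{j-1}y_j=e^{\I\delta_j}$ with $\delta_j\in(-\pi,\pi]$, so that $\sum_j\delta_j\in2\pi\mathbb Z$. The imaginary parts of \eqref{arcs} say that $\tau=\omega_j\sin\delta_j$ does not depend on $j$. The real parts say that
\begin{equation}\label{pair}
\omega_i\cos\delta_i+\omega_j\cos\delta_j\ge0\qquad(i\ne j).
\end{equation}
If $\tau=0$, then each $\delta_j$ is $0$ or $\pi$. The number equal to $\pi$ is even, and it is at most one by \eqref{pair}. So all $\delta_j$ vanish.

Otherwise, after conjugating all $y_j$ if necessary, we have $\tau>0$. Then $\delta_j\in(0,\pi)$ for all $j$, and so $\sum_j\delta_j\ge2\pi$. Dividing \eqref{pair} by $\tau$ gives $\cot\delta_i+\cot\delta_j\ge0$, that is,
\[
\delta_i+\delta_j\le\pi\qquad(i\ne j).
\]
In case (a), this gives $\sum_j\delta_j\le n\pi/2<2\pi$, a contradiction.

For case (b), we first note that
\[
\omega_i<\omega_j\quad\Longrightarrow\quad\delta_j\le\arcsin(\omega_i/\omega_j).
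\]
Indeed, $\sin\delta_j=(\omega_i/\omega_j)\sin\delta_i<\sin\delta_i$. If $\delta_j\ge\pi/2$, then $\delta_i\le\pi-\delta_j\le\pi/2$ would give $\sin\delta_i\le\sin\delta_j$. So $\delta_j<\pi/2$, and the bound follows.

Put $\gamma=\arcsin\frac g{g+1}$. Since $h\neq g$ is an integer, $\min(t,1/t)\le\frac g{g+1}$. Of the two pairs of edges $\{1,5\}$ and $\{2,4\}$, the lighter pair contributes at most $\pi$ to $\sum_j\delta_j$, and the heavier pair at most $2\gamma$. Also $\delta_3\le\arcsin\frac1{g+1}\le\pi/2-\gamma$. Hence $\sum_j\delta_j\le3\pi/2+\gamma<2\pi$, again a contradiction.
\end{proof}

In the remaining case $h=g$, the ring has a stable twisted state. Let $\mathbb D$ be the closed unit disc. For $y=(y_0,\dots,y_4)\in\mathbb D^5$, with $y_5:=y_0$, put
\[
\Psi(y)=\sum_{j=1}^5\omega_j\bigl(1-\re(\bar y_{j-1}y_j)\bigr),\qquad\omega=(1,1,g+1,1,1).
\]

\begin{lemma}\label{twist}
There are $\rho,\eta>0$ and a point $y^*\in\mathbb D^5$ with unit coordinates whose orbit $\mathcal O=\{e^{\I\phi}y^*:\phi\in\mathbb R\}$ has the following properties. Every point $(\zeta,\dots,\zeta)$ with $|\zeta|=1$ is at distance greater than $\rho$ from $\mathcal O$. Every $y\in\mathbb D^5$ with $\dist(y,\mathcal O)=\rho$ satisfies $\Psi(y)\ge\Psi(y^*)+\eta$.
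\end{lemma}

\begin{proof}
The function $\sin\alpha-(g+1)\sin(2\pi-4\alpha)$ is negative at $3\pi/8$ and positive at $\pi/2$. Let $\alpha$ be a zero between these values, and let $y^*$ have successive phase increments
\[
(\delta_1,\dots,\delta_5)=(\alpha,\alpha,2\pi-4\alpha,\alpha,\alpha)\in(0,\pi/2)^5 .
\]
On the torus $|y_0|=\dots=|y_4|=1$, the point $y^*$ is critical for $\Psi$. The Hessian there is the Laplacian of a ring with positive weights $\omega_j\cos\delta_j$. So $y^*$ is a strict local minimum on the torus, modulo rotation.

Near $\mathcal O$, all the numbers $\re(\bar y_{j-1}y_j)$ are positive, so increasing any $|y_j|$ strictly decreases $\Psi$. Hence $\Psi(y)>\Psi(y^*)$ for all $y\in\mathbb D^5\setminus\mathcal O$ close enough to $\mathcal O$. Take $\rho$ small and use compactness.
\end{proof}

\subsection{The Block}
Let $\lambda\ge2$ and $N\ge1$ be integers, and let $(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=(1,1,g+1,1)$. Put
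\[
b_j=g\lambda^j\quad(0\le j\le4),\qquad a_j=\kappa_jN\lambda^{4-j}\quad(1\le j\le4),\qquad d=N\lambda^3,
\]
and let $B=b_1+b_2+b_3+b_4$ and $T=gN\lambda^3$.

\begin{definition}\label{block}
A \emph{block} with target $g$ and parameters $\lambda,N$ in a graph consists of disjoint vertex sets $U_1,\dots,U_4,W_1,\dots,W_4,Z$ with
\[
|U_j|=b_j,\qquad|W_j|=a_j,\qquad|Z|=d .
\]
It comes with a \emph{head} $H$ of size $h\ge1$ and a \emph{tail} $P$ of size $M\ge0$, which are disjoint from the block and from each other. With $U=U_1\cup\dots\cup U_4$, we require:
\begin{enumerate}
\item[(i)] $N(x)=H\cup U_1\cup\dots\cup U_j$ for $x\in W_j$, and $N(x)=H\cup U_4$ for $x\in Z$;
\item[(ii)] for $x\in U_j$, the set $N[x]$ is $H\cup U\cup P\cup W_j\cup\dots\cup W_4$, together with $Z$ if $j=4$;
\item[(iii)] $N(x)\setminus P=H\cup U$ for $x\in P$;
\item[(iv)] $N\ge(B+M)^2$.
\end{enumerate}
\end{definition}

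The graph may have other vertices, and the edges inside $P$ are arbitrary. With $t:=h/g$, the sizes satisfy
\begin{equation}\label{sizes}
a_jb_{j-1}=\kappa_jT,\qquad a_1h=dh=tT,\qquad a_jb_j\ge\lambda T,\qquad db_4\ge\lambda T .
\end{equation}
By (iv), if $h\le2B$, then
\begin{equation}\label{light}
h+B+M\le3\sqrt N,\quad\text{and at most $3N$ edges join $U$ to $H\cup U\cup P$.}
\end{equation}
For bounded $h$ and large $\lambda$, the block should be pictured as the ring
\[
H\ \overset{t}{\longleftrightarrow}\ W_1\cup U_1\ \overset{1}{\longleftrightarrow}\ W_2\cup U_2\ \overset{g+1}{\longleftrightarrow}\ W_3\cup U_3\ \overset{1}{\longleftrightarrow}\ W_4\cup U_4\cup Z\ \overset{t}{\longleftrightarrow}\ H ,
\]
where the labels count edges in units of $T$. The next two propositions make this precise. The second also covers large heads, for which the picture is no longer accurate.

\subsection{A Head of the Target Size}

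\begin{proposition}\label{hit}
If $\lambda$ is large enough in terms of $g$ alone, then every graph containing a block with $h=g$ has a trap.
\end{proposition}

\begin{proof}
Take $y^*,\mathcal O,\rho,\eta$ from Lemma~\ref{twist}, and define
\[
y(\bt)=\bigl(\mean H,\mean{U_1},\dots,\mean{U_4}\bigr),\qquad D=\{\bt:\dist(y(\bt),\mathcal O)\le\rho\}.
\]
The set $D$ is closed and contains no synchronized state. If disjoint sets $A,A'$ are completely joined, then the edges between them have energy
\begin{equation}\label{bundle}
|A||A'|\Bigl(1-\re\bigl(\overline{\mean A}\mean{A'}\bigr)\Bigr)\ \ge\ \tfrac12|A||A'|\,\bigl|\mean A-\mean{A'}\bigr|^2 .
\end{equation}
Call $(H,W_1)$, $(U_1,W_2)$, $(U_2,W_3)$, $(U_3,W_4)$, $(Z,H)$ the \emph{ring pairs}. By \eqref{sizes}, they carry $T$, $T$, $(g+1)T$, $T$, $T$ edges. Call $(U_j,W_j)$ and $(U_4,Z)$ the \emph{stiff pairs}. Each carries at least $\lambda T$ edges.

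Let $\bt^*\in D$ have phasor $y_j^*$ on $U_j\cup W_j$, phasor $y_4^*$ on $Z$, and phasor $y_0^*$ on every vertex outside the block. The stiff pairs and the edges disjoint from the block have zero energy. The ring pairs have total energy $T\Psi(y^*)$. The remaining edges either join $W_j$, $j\ge2$, to $H\cup U_1\cup\dots\cup U_{j-2}$, or are counted in \eqref{light}. There are $O(T/\lambda)$ of them. Thus
\[
E_G(\bt^*)=T\bigl(\Psi(y^*)+O(1/\lambda)\bigr).
\]

Suppose that $\bt\in\partial D$ has $E_G(\bt)\le E_G(\bt^*)$. Every edge has nonnegative energy, so \eqref{bundle} for the stiff pairs gives
\[
\mean{W_j}=\mean{U_j}+O(\lambda^{-1/2}),\qquad\mean Z=\mean{U_4}+O(\lambda^{-1/2}).
\]
Keep only the energy of the ring pairs. Since $\dist(y(\bt),\mathcal O)=\rho$, we obtain
\[
E_G(\bt)\ge T\bigl(\Psi(y(\bt))-O(\lambda^{-1/2})\bigr)\ge T\bigl(\Psi(y^*)+\eta-O(\lambda^{-1/2})\bigr).
\]
For large $\lambda$ this exceeds $E_G(\bt^*)$, a contradiction. So $D$ is a trap.
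\end{proof}

\subsection{A Head of Any Other Size}
The next proposition plays the role that the synchronous pendant extension plays in \cite{WB1}. One value of $\lambda$ has to work for all head sizes and all tails.

\begin{proposition}\label{miss}
If $\lambda$ is large enough in terms of $g$ alone, then the following holds in every graph containing a block with $h\ne g$. At every SOSP at which the vertices of $H$ have a common phasor, all vertices of the block have that phasor too.
\end{proposition}

\begin{proof}
Rotate so that the phasor of $H$ is $1$. We apply Lemma~\ref{half} with $X$ the vertex set of the block and $C=H\cup U$. It therefore suffices to show that all phasors in the block have positive real part.

By Lemma~\ref{basic}(d), each $U_j$ has a common phasor $u_j$. Put $w_j=\mean{W_j}$, $z=\mean Z$, and
\[
R_j=h+\sum_{i=1}^jb_iu_i\quad(0\le j\le4),\qquad R_Z=h+b_4u_4 .
\]
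For $j\ge1$, Lemma~\ref{basic}(b) and (c) leave two possibilities. If $R_j\neq0$, then every vertex of $W_j$ has phasor $w_j=R_j/|R_j|$. If $R_j=0$, then $\re(\bar u_jw_j)=0$. The same holds with $R_Z,Z,z,u_4$ in place of $R_j,W_j,w_j,u_j$.

\medskip
\emph{Step A: very large heads.} Let $h>2B$. Each of $R_1,\dots,R_4,R_Z$ has real part at least $h-B$ and modulus at most $h+B$. So the phasors on $W_1,\dots,W_4,Z$ have real part at least $1/3$. A vertex $x\in U$ has at least $N$ neighbors in these sets. By (iv) and $B\ge4$, we get $\re\sigma(N(x))\ge N/3-B-M>0$. Hence $\re v_x>0$, as required.

\medskip
\emph{Step B: asymptotic cut conditions.} Suppose that the proposition is false, and take a sequence of counterexamples with $\lambda\to\infty$. By Step A, they all have $h\le2B$. Pass to a subsequence along which:
\begin{itemize}
\item $h$ is constant or tends to infinity;
\item each $u_j$ has a limit $y_j$, and each $h/b_j$ has a limit in $[0,\infty]$;
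\item each of $R_1,\dots,R_4,R_Z$ vanishes always or never.
\end{itemize}
We shall prove that $y_1=y_2=y_3=y_4=1$. Then, far enough along the sequence, all $u_j$ have positive real part. So do all $R_j$ and $R_Z$, and hence all phasors in the block. This will be the desired contradiction.

Apply Lemma~\ref{basic}(a) to a single vertex of $U_j$. We have $a_{j+1}=o(a_j)$ and $a_4=o(d)$, and \eqref{light} gives $h+B+M=o(a_4)$. Hence
\begin{align}
\bar u_j\bigl(a_jw_j+a_{j+1}w_{j+1}+o(a_{j+1})\bigr)&\ge0\qquad(1\le j\le3),\label{vj}\\
\bar u_4\bigl(dz+a_4w_4+o(a_4)\bigr)&\ge0 .\label{v4}
\end{align}
We use repeatedly that unit complex numbers $\zeta$ with $\zeta+o(1)\ge0$ tend to $1$. In particular,
\begin{equation}\label{glue}
u_j-w_j\to0\ \text{ if $j\le3$ and $R_j\ne0$},\qquad u_4-z\to0\ \text{ if $R_Z\ne0$}.
\end{equation}

For $0\le i<l\le4$, let $X_{il}$ be the union of the sets $U_j\cup W_j$ with $i<j\le l$, together with $Z$ if $l=4$. Definition~\ref{block} and \eqref{light} give
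\[
\cut(X_{il})=\Bigl(\sum_{i<j\le l}a_j\bar w_j\Bigr)R_i+\Bigl(\sum_{i<j\le l}b_j\bar u_j\Bigr)\Bigl(\sum_{j>l}a_jw_j\Bigr)+\mathbf 1_{l=4}\,dh\,\bar z+O(N).
\]
Divide by $T$ and use \eqref{sizes}. Lemma~\ref{basic}(a) becomes
\begin{equation}\label{cuts}
\kappa_{i+1}\bigl(\bar w_{i+1}+o(1)\bigr)\frac{R_i}{b_i}+\xi_l+o(1)\ge0,
\qquad
\xi_l=\begin{cases}\kappa_{l+1}\bar u_lw_{l+1},&l\le3,\\ t\bar z,&l=4.\end{cases}
\end{equation}

\medskip
\emph{Step C: constant heads.} If $h$ is constant, then $R_0/b_0=t$, $R_j/b_j\to y_j$ for $j\ge1$, and $R_Z/b_4\to y_4$. Hence $w_j\to y_j$ and $z\to y_4$. With $y_0=y_5=1$, the limit of \eqref{cuts} is exactly \eqref{arcs} for $\omega=(t,1,g+1,1,t)$. Lemma~\ref{ring}(b) shows that all $y_j$ equal $1$.

\medskip
\emph{Step D: growing heads, the two ends of the block.} From now on $h\to\infty$, and so $t\to\infty$. Let $q\in\{1,2,3,4\}$ be the least index for which $h/b_q$ has a finite limit. It exists because $h\le2B\le8b_4$, and we have $h/b_{q-1}\to\infty$. Therefore
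\[
R_j=h(1+o(1))\quad(0\le j<q),\qquad R_j=b_j(u_j+o(1))\quad(q<j\le4).
\]
Together with \eqref{glue}, this gives
\begin{equation}\label{sides}
y_j=1\quad(1\le j<q),\qquad w_j\to y_j\quad(q<j\le4).
\end{equation}

We claim that $R_Z\ne0$. Otherwise $h=b_4$ and $u_4=-1$, so $q=4$. Then $R_4=b_1u_1+b_2u_2+b_3u_3=b_3(1+o(1))$, and hence $w_4\to1$. Since $\re(\bar u_4z)=0$, the left side of \eqref{v4} has real part $-a_4(1+o(1))$. This is impossible.

Thus $|z|=1$. In \eqref{cuts} with $(i,l)=(3,4)$, the first term is $O(1+h/b_3)=o(t)$. Dividing by $t$ shows that $z\to1$, and \eqref{glue} gives $y_4=1$. This finishes the case $q=4$.

\medskip
\emph{Step E: growing heads, the middle of the block.} Let $q\le3$. We claim that $R_q\ne0$. Otherwise, for each $l$ with $q<l\le3$, the limit of \eqref{cuts} with $i=q$ reads $\bar y_ly_{l+1}\ge0$. So $y_{q+1}=\dots=y_4=1$, and $w_{q+1}\to1$. On the other hand, $b_qu_q=-R_{q-1}=-h(1+o(1))$, so $u_q\to-1$. Since $\re(\bar u_qw_q)=0$, the left side of \eqref{vj} with $j=q$ has real part $-a_{q+1}(1+o(1))$. This is impossible.

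Thus $|w_q|=1$. Take $(i,l)=(q-1,q)$ in \eqref{cuts} and divide by $h/b_{q-1}$, which tends to infinity. This shows that $w_q\to1$, so $y_q=1$ by \eqref{glue}. If $q=3$, we are done.

If $q\le2$, note that $R_q/b_q\to\nu:=1+\lim h/b_q>0$. By \eqref{sides}, the limits of \eqref{cuts} for $q\le i<l\le3$ are the conditions \eqref{arcs} for the sequence $y_q,\dots,y_4$, with weights $\nu\kappa_{q+1},\kappa_{q+2},\dots,\kappa_4$. Since $y_q=y_4=1$, this sequence is a ring with $4-q\le3$ edges. Lemma~\ref{ring}(a) shows that the remaining $y_j$ equal $1$.
\end{proof}

\section{Main Proof: Nesting the Blocks}\label{sec:main}

\subsection{A Prototype Example}
We first show on a small graph how a universal vertex can close a path into a ring. This example uses cliques in place of nested neighborhoods, and it does not depend on Section~\ref{sec:prim}.

Let $G_0$ consist of disjoint cliques $A_1,\dots,A_8$ of sizes
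\[
(n_1,\dots,n_8)=(30,6,6,6,6,6,6,30),
\]
with $A_j$ completely joined to $A_{j+1}$ for $1\le j\le7$. It arises from a path by adding twins, so it is distance-hereditary. A universal vertex is attached to the two large end cliques much more strongly than to the others.

\begin{proposition}\label{small}
The $96$-vertex graph $G_0$ is second-order globally synchronizing. The graph $G_0\vee K_1$ has a spurious local minimum and is not globally synchronizing.
\end{proposition}

\begin{proof}
At an SOSP of $G_0$, each $A_j$ has a common phasor $u_j$ by Lemma~\ref{basic}(d). The condition $\cut(A_1\cup\dots\cup A_j)=n_jn_{j+1}\bar u_ju_{j+1}\ge0$ then gives $u_j=u_{j+1}$.

For $G_0\vee K_1$, we place a trap between a subsolution and a supersolution. Angles are in degrees. Define $\varphi_j$ by the table below, let $\psi_j=360-\varphi_{9-j}$, and put
\[
f_j=-\sin\varphi_j+\sum_{\substack{1\le l\le8\\ |l-j|=1}}n_l\sin(\varphi_l-\varphi_j).
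\]
\[
\begin{array}{c|cccccccc}
j&1&2&3&4&5&6&7&8\\\hline
\varphi_j&31&36&73&124&191&254&302&309\\
\psi_j&51&58&106&169&236&287&324&329\\
f_j>&0.007&0.408&0.095&0.031&0.013&0.074&0.045&0.045
\end{array}
\]
Let $x_0$ be the universal vertex. Let $D$ be the set of states with $\theta_x-\theta_{x_0}\in[\varphi_j,\psi_j]$ modulo $360$ for all $j$ and all $x\in A_j$. It is closed and contains no synchronized state. By rotation invariance we may take $\theta_{x_0}=0$.

For $|l-j|\le1$, the table shows that
\[
\varphi_l-\varphi_j\ge-90,\qquad(\varphi_l-\varphi_j)+(\psi_l-\varphi_j)\le180 .
\]
The largest value of the second expression is $179$, at $(j,l)=(4,5)$. It follows that $\sin(s-\varphi_j)\ge\sin(\varphi_l-\varphi_j)$ for all $s\in[\varphi_l,\psi_l]$. So if a state in $D$ has $\theta_x=\varphi_j$ for some $x\in A_j$, then
\[
\sum_{y\in N(x)}\sin(\theta_y-\theta_x)\ge f_j>0 .
\]
Increasing $\theta_x$ slightly then lowers the energy and keeps the state in $D$. The faces $\theta_x=\psi_j$ are handled by the symmetry that negates all phases and reverses the order of the cliques. Hence $D$ is a trap, and Lemma~\ref{trap} applies.
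\end{proof}

\begin{remark}
Multiply all clique sizes by $L$ and add $L$ universal vertices. Each $f_j$ is multiplied by $L$, so the same proof applies. The enlarged $G_0$ has maximum degree $42L-1$. Thus the bound in Corollary~\ref{finite} is sharp up to a constant factor, even for globally synchronizing $G$.
\end{remark}

\subsection{Proof of Theorem \ref{main}: General Case}

\begin{proof}[Proof of Theorem~\ref{main}]
The converse statement is Corollary~\ref{finite}. If $S=\emptyset$, take $G=K_1$ and use Lemma~\ref{basic}(d). Otherwise let $S=\{s_1,\dots,s_m\}$. We use one block for each element of $S$. The blocks are nested by Tyshkevich's composition of split graphs \cite{Tys}, which generalizes the addition of isolated and universal vertices.

\medskip
\emph{Parameters.} Put $p_1=1$. For $r=1,\dots,m$ in turn, let $g_r=s_r+p_r$, and choose $\lambda_r$ so large that Propositions~\ref{hit} and~\ref{miss} hold for the target $g_r$. Then set
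\[
B_r=g_r(\lambda_r+\lambda_r^2+\lambda_r^3+\lambda_r^4),\qquad p_{r+1}=p_r+B_r .
\]
Next, for $r=m,\dots,1$ in turn, let $M_r$ be the total number of vertices in blocks $r+1,\dots,m$, and put $N_r=(B_r+M_r)^2$. These choices are not circular, since $\lambda_r$ and $B_r$ do not depend on $N_1,\dots,N_m$.

\medskip
\emph{The graph.} Take a vertex $x_0$ and, for each $r$, sets $U_j^r,W_j^r,Z^r$ of the sizes prescribed by $g_r,\lambda_r,N_r$. Let $U^r=U_1^r\cup\dots\cup U_4^r$ and
\[
C^r=\{x_0\}\cup U^1\cup\dots\cup U^{r-1}\qquad(1\le r\le m+1),
\]
so that $|C^r|=p_r$. Make $C^{m+1}$ a clique. Join $W_j^r$ completely to $C^r\cup U_1^r\cup\dots\cup U_j^r$, and join $Z^r$ completely to $C^r\cup U_4^r$. There are no other edges. The resulting graph $G$ is split, and it is connected because $x_0$ is universal.

\medskip
\emph{Two chains.} The neighborhood of each vertex in $W_j^r$ or $Z^r$ contains $C^r$ and is contained in $C^{r+1}$. So open neighborhoods increase along each of the lists
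\[
W_1^1,W_2^1,W_3^1,W_4^1,W_1^2,\dots,W_4^m\qquad\text{and}\qquad Z^1,\dots,Z^m .
\]
A vertex of $U^r$ is adjacent to all independent vertices of later blocks, and to none of earlier blocks. So closed neighborhoods decrease along each of the lists
\[
x_0,U_1^1,U_2^1,U_3^1,U_1^2,U_2^2,U_3^2,\dots,U_3^m\qquad\text{and}\qquad U_4^1,\dots,U_4^m .
\]
By \eqref{split}, the two lists on the left together form a chain, and so do the two on the right. Hence $G$ has Dilworth number at most two.

\medskip
\emph{Synchronization.} In $G\vee K_k$, let $H^r$ be $C^r$ together with the $k$ added vertices, and let $P^r$ be the union of the blocks after the $r$th. Then the $r$th block satisfies Definition~\ref{block} with head $H^r$ and tail $P^r$. Its head has size $k+p_r$, which equals the target $g_r$ exactly when $k=s_r$.

If $k=s_r$ for some $r$, then Proposition~\ref{hit} and Lemma~\ref{trap} give (b).

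Now let $k\notin S$, and consider an SOSP of $G\vee K_k$. The vertices of $H^1$ are universal, so they have a common phasor $v$ by Lemma~\ref{basic}(d). Suppose that all of $H^r$ has phasor $v$. By Proposition~\ref{miss}, so does the $r$th block, and hence so does $H^{r+1}=H^r\cup U^r$. By induction every vertex has phasor $v$. This proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
Take the graph $G$ constructed for $S=\{0\}$, which has a single block. It is connected, split and not globally synchronizing. By \cite{WB1} it is not a threshold graph, so its Dilworth number is exactly two. The graph $G-Z$ is split, has a universal vertex, and has nested neighborhoods on its independent side. It is therefore a connected threshold graph.

For an interval model, represent the vertices of $Z$ by distinct negative points. Represent those of $W_4,W_3,W_2,W_1$, in this order from left to right, by distinct positive points. Represent each clique vertex by the smallest interval that contains $0$ and the points of its independent neighbors. This interval contains the point of no other independent vertex.
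\end{proof}

\section{Summary and Open Problems}\label{sec:open}

The sets $\Bad(G)$ are exactly the finite sets of nonnegative integers. For connected graphs with one chain of nested neighborhoods, $\Bad(G)$ is empty by \cite{WB1}. With two chains, every finite set already occurs. Synchronization still propagates along the construction sequence of our graphs, but each block can interrupt it at one prescribed size of the synchronized clique.

Three questions remain open. First, Corollary~\ref{sharp} adds a large class of twins to a threshold graph. Can a single added vertex, with a suitable neighborhood, already give a connected graph that is not globally synchronizing? Second, our traps have positive measure, but we do not estimate it. Can one universal vertex lower the probability of synchronizing from a uniformly random state from $1$ to an arbitrarily small value? Finally, we have not tried to minimize the example in Proposition~\ref{small}. What is the smallest counterexample to Problem~\ref{prob}, and can a counterexample be a tree?

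\end{document}
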